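# A Short Proof of the Adaptive Greedy Guarantee under Matroid Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Greedy selection is a standard method for maximizing a monotone submodular function under combinatorial constraints. Golovin and Krause showed that it keeps its guarantee when items have random states that are revealed on selection: for an adaptive monotone submodular objective and a $p$-independence system, every $\alpha$-approximate greedy policy earns at least an $\alpha/(p+\alpha)$ fraction of the optimal expected value. Their proof rests on a lemma that partitions the optimal solution among the greedy steps. In this article, we give a short, self-contained proof that constructs no partition. It consists of one identity for expected values and one count of the items whose gain exceeds a threshold, and it works for every real $p \ge 1$.

## 1. Introduction

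Diminishing returns are common in problems of coverage, location and experimental design, and they explain why greedy algorithms do well there. For a monotone submodular objective, the greedy solution attains a $1-1/e$ fraction of the optimum under a cardinality constraint [1]. It attains a $1/(p+1)$ fraction under $p$ matroid constraints [2], and indeed over any $p$-independence system [3].

When each choice reveals information that can guide later choices, the benchmark becomes the best *policy*. Golovin and Krause introduced *adaptive submodularity* for such problems [4], and proved in [5] that the $1/(p+1)$ guarantee holds against this benchmark. A case with independent item states was treated by Asadpour and Nazerzadeh [6]. The proof in [5] imports two results. One is a lemma of [4] on running one policy after another. The other, which carries the combinatorial work, is a decomposition due to Calinescu et al. [3]: a feasible set can be split into blocks of at most $p$ items, one block per greedy step, so that each item could have been added at its step. Assignments of this kind remain in use in recent analyses of $p$-independence systems [7, Lemma 1], [8, Lemma 7].

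In this article, we prove the theorem of [5] directly from the definitions, without the decomposition. We weigh each item by its conditional expected benefit at the moment it is selected, and follow the greedy policy until this weight first drops to a threshold $t$. Every substantially heavier item chosen only by the optimal policy must be blocked by then, so the definition of a $p$-independence system bounds their number. Integrating over $t$ finishes the proof.

The ingredients have precedents. Comparing two policies through their concatenation, and writing the value of a policy as a sum of conditional benefits, both come from [4, 5]. Counting items level by level is the classical approach to linear objectives, due to Jenkyns [9] and Korte and Hausmann [10]. Esfandiari et al. [11] stop the adaptive greedy policy at a threshold in their work on cardinality constraints and covering. Our contribution is the observation that the classical count applies directly to the weights of a single adaptive run, and so replaces the decomposition. We have not seen the theorem proved this way.

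## 2. Background

This section fixes notation, following [5]. The proof needs nothing beyond the definitions.

### 2.1. Submodular optimization over $p$-independence systems

Throughout, $E$ is a finite set of items.

**Definition 1 ($p$-independence system).** *Let $p \ge 1$, and let $\mathcal I \subseteq 2^E$ be a nonempty family closed under taking subsets. Its members are called* independent. *The pair $(E,\mathcal I)$ is a $p$-independence system if, for each $C \subseteq E$, any two maximal independent subsets $B, B'$ of $C$ satisfy $|B| \le p|B'|$.*

The intersection of $p$ matroids is the main example. In [5] the parameter $p$ is an integer, which we do not require. We use the definition in the following form. For disjoint $A, B \in \mathcal I$,

$$A \cup \{e\} \notin \mathcal I \ \text{ for all } e \in B \quad\Longrightarrow\quad |B| \le p|A|. \qquad (1)$$

This holds because $A$ is then a maximal independent subset of $A \cup B$, while $B$ is contained in one.

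In the non-adaptive setting, Fisher et al. [2] turn size bounds of this type into bounds on value by summing against the decreasing sequence of greedy gains, a discrete relative of the integration below. Approximate greedy choices were analyzed by Goundan and Schulz [12] for matroid intersections, and by Calinescu et al. [3] for $p$-independence systems.

### 2.2. Adaptive optimization

The items have states in a set $O$, given by a random *realization* $\Phi : E \to O$ with a known prior. The states may be dependent, and we ignore events of probability zero. We write $\Phi_A$ for the restriction of $\Phi$ to $A \subseteq E$. A possible value of $\Phi_A$ is a *partial realization* with domain $A$.

A *policy* $\pi$ selects items one at a time and learns the state of each. Having selected the set $A$, it uses $\Phi_A$ to choose its next item or to stop. Its final set is denoted $E(\pi,\Phi)$, and $\pi$ is *feasible* if this set is always independent. The objective is a function $f : 2^E \times O^E \to \mathbb R_{\ge 0}$, where each $f(A,\Phi)$ has finite expectation. The value of a policy is

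$$f_{\text{avg}}(\pi) := \mathbb E\left[f(E(\pi,\Phi),\Phi)\right].$$

### 2.3. Adaptive submodularity

**Definition 2 (Conditional Expected Marginal Benefit [4]).** *For an item $e$ and a partial realization $\Psi$ with domain $A$, let*

$$\Delta(e \mid \Psi) := \mathbb E\left[f(A\cup\{e\},\Phi) - f(A,\Phi) \mid \Phi_A = \Psi\right].$$

**Definition 3 (Adaptive Monotonicity and Submodularity [4]).** *The function $f$ is* adaptive monotone submodular *if, for all $e \in E$ and $A \subseteq B \subseteq E$,*

$$0 \le \Delta(e \mid \Phi_B) \le \Delta(e \mid \Phi_A). \qquad (2)$$

*The left inequality is adaptive monotonicity, and the right one is adaptive submodularity.*

## 3. Adaptive Optimization Over $p$-Independence Systems

Call an item $e$ *available at* $A$ if $e \notin A$ and $A \cup \{e\} \in \mathcal I$.

**Definition 4 ($\alpha$-approximate greedy policy [5]).** *Let $\alpha \in [0,1]$. A policy is $\alpha$-approximate greedy if, having selected $A$, it stops when no item is available at $A$, and otherwise selects an available item¹ $e'$ with*

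$$\Delta(e' \mid \Phi_A) \ge \alpha\, \Delta(e \mid \Phi_A) \quad \text{for every } e \text{ available at } A. \qquad (3)$$

The following is Theorem 7 of [5].

**Theorem 5.** *Let $f$ be adaptive monotone submodular, let $(E,\mathcal I)$ be a $p$-independence system, and let $\pi$ be an $\alpha$-approximate greedy policy. Then every feasible policy $\pi^*$ satisfies*

$$f_{\text{avg}}(\pi) \ge \frac{\alpha}{p+\alpha}\, f_{\text{avg}}(\pi^*).$$

PROOF. Consider any procedure that selects items one at a time, guided only by the states of the items it already holds. When it adds a new item $e$ to its current set $A$, call $\Delta(e \mid \Phi_A)$ the *gain* of $e$. Its final set $X$ satisfies

$$\mathbb E[f(X,\Phi)] = \mathbb E[f(\emptyset,\Phi)] + \mathbb E[\text{sum of the gains}]. \qquad (4)$$

Indeed, for fixed $A$ and $e \notin A$, let $I_{A,e}$ indicate that the procedure steps from $A$ to $A \cup \{e\}$. By telescoping,

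$$f(X,\Phi) - f(\emptyset,\Phi) = \sum_{A,e} I_{A,e}\,\big(f(A\cup\{e\},\Phi) - f(A,\Phi)\big).$$

The indicator $I_{A,e}$ is determined by $\Phi_A$, since no state outside $A$ is seen before that step. Conditioning the $(A,e)$ term on $\Phi_A$ therefore turns it into $I_{A,e}\,\Delta(e \mid \Phi_A)$, which proves (4).

Let $S := E(\pi,\Phi)$ and $T := E(\pi^*,\Phi)$. We can collect $S \cup T$ by running the two policies one after the other, in either order, each making the choices it would make alone. If $\pi^*$ goes first, the gains are those of $\pi^*$ followed by further nonnegative ones. If $\pi$ goes first, write $w(e) \ge 0$ for the gain of $e \in S \cup T$, and put $w(Y) := \sum_{e \in Y} w(e)$. Applying (4) to each policy alone and to these two procedures gives

$$f_{\text{avg}}(\pi^*) \le \mathbb E[f(S \cup T,\Phi)] = f_{\text{avg}}(\pi) + \mathbb E[w(T \setminus S)]. \qquad (5)$$

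Now fix a realization and a threshold $t > 0$. List $S$ in order of selection, and let $A$ be the longest prefix, possibly empty, whose gains all exceed $t$. Let

$$B := \{e \in T \setminus S : \alpha w(e) > t\}.$$

No $e \in B$ is available at $A$. Otherwise, by (3), $\pi$ would extend $A$ by an item of gain at least

$$\alpha\,\Delta(e \mid \Phi_A) \ge \alpha w(e) > t,$$

contrary to the choice of $A$. The first inequality here is (2), as $e$ is added after all of $A$. Since $B \subseteq T$ is independent, (1) gives $|B| \le p|A|$, and so

$$\big|\{e \in T \setminus S : \alpha w(e) > t\}\big| \le p\,\big|\{e \in S : w(e) > t\}\big|.$$

Integrating over $t \in (0,\infty)$ yields $\alpha\, w(T \setminus S) \le p\, w(S)$.

Finally, $\mathbb E[w(S)] \le f_{\text{avg}}(\pi)$ by (4), because $f \ge 0$. Hence (5) gives $\alpha f_{\text{avg}}(\pi^*) \le (\alpha + p) f_{\text{avg}}(\pi)$. $\square$

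The argument is simpler than that of [5] in three places. The decomposition lemma of [3], together with its proof, gives way to one application of (1). The concatenation lemma of [4] is the inequality in (5), and follows from an identity that is needed anyway. Items chosen by both policies are counted once, in $S$, so the ground set need not be enlarged with copies of items.

The decomposition is not implicit in our proof, which also applies when no such decomposition exists. Let $E = \{a,b,x,y,z\}$, and let the independent sets be $\{x,y,z\}$ and all sets of at most two items. This is a $\tfrac32$-independence system. A greedy run may end at $\{a,b\}$, and $\{x,y,z\}$ cannot be split into two blocks of size at most $\tfrac32$. Theorem 5 still gives the ratio $2/5$ for $\alpha = 1$, whereas rounding $p$ up to an integer gives $1/3$.

---

¹ The wording in [5] does not explicitly forbid selecting an item again. A policy that does so makes no further progress, and (3) permits this only when $\alpha\Delta(e \mid \Phi_A) = 0$ for all available $e$. Our proof covers this reading too, since it needs $\pi$ to continue only when some available item has $\alpha\Delta(e \mid \Phi_A) > 0$.

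## 4. Application to Adaptive Match-Making

For completeness, we recover the application in [5], using standard arguments (cf. [4, 13]). The items are the edges of a graph $G = (V,E)$ and represent possible dates. The state of an edge is the outcome of the date, and outcomes are mutually independent. A set $A$ of edges belongs to $\mathcal I$ if $\deg_A(v) \le d(v)$ for each person $v$, where $d(v) \in \mathbb N$ is given. Viewing $\Phi_A$ as a set of (date, outcome) pairs, the objective is $f(A,\Phi) := \hat f(\Phi_A)$ for a monotone submodular $\hat f : 2^{E \times O} \to \mathbb R_{\ge 0}$.

**Theorem 6** (Theorem 8 of [5]). *In this model, an $\alpha$-approximate greedy policy has value at least $\frac{\alpha}{2+\alpha}$ times that of any feasible policy.*

PROOF. We check the hypotheses of Theorem 5 with $p = 2$. If $e$ lies in the domain of $\Psi$, then $\Delta(e \mid \Psi) = 0$. Otherwise, by independence, $\Delta(e \mid \Psi)$ is the average of $\hat f(\Psi \cup \{(e,o)\}) - \hat f(\Psi)$ over the prior distribution of $o = \Phi(e)$. Each of these differences is nonnegative and does not increase as $\Psi$ grows, so (2) holds.

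Next, let $A$ and $B$ be maximal independent subsets of some $C \subseteq E$, and let $U := \{v : \deg_A(v) = d(v)\}$. By maximality of $A$, every edge of $B \setminus A$ has an endpoint in $U$. For $v \in U$ we have $\deg_B(v) \le \deg_A(v)$, so

$$|B \setminus A| \le \sum_{v \in U} \deg_{B \setminus A}(v) \le \sum_{v \in U} \deg_{A \setminus B}(v) \le 2|A \setminus B|.$$

Adding $|A \cap B|$ shows that $|B| \le 2|A|$. $\square$

## 5. Conclusions

The guarantee of Golovin and Krause [5] can be proved without deciding which greedy step pays for which optimal item. Once expected value is written as a sum of gains, it suffices to compare the number of gains above each threshold, one realization at a time. That comparison follows at once from the definition of a $p$-independence system, and it handles approximate choices and non-integer $p$ with no extra work.
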